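# Learning from Barely Similar Representations: Computational Gains, Adaptivity, and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear multi-task learning, tasks whose representations lie at distance $h$ from a common center stop helping one another once $h$ exceeds the single-task error $\sqrt{p/n}$. We show that with non-linear heads they keep helping until the representations are almost orthogonal, and that the gain is computational. We consider $T$ Gaussian multi-index tasks in dimension $p$, with $r$-dimensional representations and unknown heads that are detectable at Hermite order $k\ge3$. An isolated task of this kind is believed to require $p^{k/2}$ samples in polynomial time. With $\rho=1-h^2$, we prove that the sample size per task becomes

$$
n_*=\min\Big\{p^{k/2},\ \ \frac{r\,p^{k/2}}{\rho\sqrt T}+\frac{r^{k/2}}{\rho^{k}}+\frac{p}{\rho^{k-2}}\Big\}
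$$

up to logarithmic factors. The upper bound is attained by a polynomial-time spectral algorithm that knows neither $r$ nor $h$ and recovers all but a small fraction of the tasks. The lower bound holds for all low-degree polynomial estimators when $h$ is bounded away from zero. In this sense, sharing helps exactly when $1-h^2\gg\max\{\sqrt{r/p},\,r/\sqrt T\}$. For fixed $r$ and any fixed $h<1$, polynomially many tasks close the statistical–computational gap, even if most tasks have arbitrary response distributions.

## 1 Introduction

### 1.1 Representation Multi-task Learning with Non-linear Heads

Representation multi-task learning (MTL) learns features from many tasks and adapts them to each one. Most of its theory assumes that a single representation fits every task. Tian, Gu, and Feng (2025) relaxed this assumption. In their model, task $t$ has its own representation $A_t\in\mathbb R^{p\times r}$ with orthonormal columns, and

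$$
\|A_tA_t^\top-\bar A\bar A^\top\|\le h \tag{1}
$$

for an unknown center $\bar A$ of the same form. Thus $h$ bounds the sine of the largest principal angle.

They studied linear models, generalized linear models, and regression with a monotone link. Their lower bound shows that, at unit signal strength, MTL cannot improve the single-task rate once $h\gtrsim\sqrt{p/n}$. The representations must therefore become identical as the per-task sample size $n$ grows.

This leaves much of the motivating question open. Pre-training followed by fine-tuning is used on tasks whose features differ substantially, including tasks on which the frozen features predict poorly. What can be gained from representations at an angle of $45^\circ$, or $89^\circ$?

We answer this question for non-linear heads. The response of task $t$ depends on $x$ through an unknown function of a few of the features $A_t^\top x$. About $p$ samples identify these features, but efficient algorithms can need a much higher power of $p$. A crude guess at the features makes the search much easier, and other tasks can supply that guess even when none of them can be learned efficiently alone. We determine the size of this effect as a function of $(p,r,T,h)$.

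### 1.2 Related Works

#### 1.2.1 Multi-task and Transfer Learning

**Linear representations:** Rates for one shared subspace were obtained by Du et al. (2021) and Tripuraneni et al. (2021), and sharpened by Niu et al. (2024) and Cai et al. (2026). Approximate sharing was studied by Chua et al. (2021), Duan and Wang (2023), and Tian et al. (2025). Huang et al. (2025) and Tian et al. (2026) developed methods for contaminated tasks. The gains in these works are statistical.

**Non-linear heads:** Damian et al. (2022), Collins et al. (2024), and Oko et al. (2024) proved benefits of pre-training when the tasks share a subspace exactly. The closest work on inexact sharing is Jones-McCormick et al. (2025). They assume that a vector correlated with the target index is supplied, and show that it accelerates online SGD. A warm-start bound of the form of our third term appears there. Here nothing is supplied: the useful directions must be extracted from tasks that are individually unsolved.

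#### 1.2.2 Computational Limits for a Single Task

Damian et al. (2024) showed that $p^{k/2}$ samples suffice for single-index models of generative exponent $k$, and are necessary for statistical query and low-degree algorithms. Damian et al. (2025) extended this to multi-index models, using spectral U-statistics of Hermite tensors. Our basic statistic is a split-sample version of theirs.

Several other ingredients have precedents. Projecting some modes of a tensor before unfolding is standard in tensor SVD (Zhang and Xia, 2018). Repeated halving of the dimension appears in robust estimation (Lai et al., 2016). Our lower bound builds on the cumulant method of Schramm and Wein (2022), and conditions on latent cluster labels as in Even et al. (2025).

| Setting | Samples per task, polynomial time | Other tasks help when |
|---|---|---|
| Linear heads (Tian et al., 2025) | $p$ | $h\ll\sqrt{p/n}$ (necessary) |
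| Order $k$, one task (Damian et al., 2024, 2025) | $p^{k/2}$ | – |
| Order $k$, $T$ tasks (this paper) | $n_*$ | $1-h^2\gg\sqrt{r/p}\vee r/\sqrt T$ |

*Table 1: Comparison up to logarithmic factors.*

### 1.3 Our Contributions

1. We give a polynomial-time algorithm that succeeds with about $n_*$ samples per task (Theorem 1). Heads may differ between tasks, and the deviations from $\bar A$ are arbitrary subject to (1). The main new tool is a nested peeling procedure, which prevents these deviations from hiding the center.
2. We prove a matching lower bound for low-degree estimation, jointly in $p$, $r$, $T$, and $h$ (Theorem 3). For this we extend the Schramm–Wein bound to observations that are not of the form signal plus Gaussian noise.
3. We show that the gain is purely computational: for fixed $h>0$, other tasks do not improve the minimax rate, up to a logarithm (Proposition 4).
4. The algorithm adapts to $r$ and $h$, always retains the single-task guarantee, and tolerates any fixed fraction of tasks with arbitrary response distributions (Theorem 2).

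### 1.4 Notations and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto $U$ is $P_U$, and $P_U^\perp=I-P_U$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The span of the $d$ leading eigenvectors of $G$ is $\operatorname{top}_d(G)$. The same operation within a subspace $U$ is $\operatorname{top}_d^U(G)$, which equals $U$ if $\dim U\le d$.

For $Q\in(\mathbb R^p)^{\otimes k}$, let $Q_{(l)}$ be its $p\times p^{k-1}$ unfolding along mode $l$. For matrices $M=(M_1,\dots,M_k)$, put $Q\times M=(M_1\otimes\cdots\otimes M_k)Q$.

We assume $p\ge3$. The symbol $L$ denotes a factor $C\log^C(npT)$, where $C$ depends only on the constants $k,s,c_0$ introduced below. In proofs it may change from line to line.

Section 2 states the model and the results, and Section 3 discusses their scope. All proofs are in the appendices.

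## 2 Multi-task Learning with Barely Similar Representations

### 2.1 Problem Set-up

The $T$ tasks are independent. Each provides $n$ i.i.d. pairs $(x,y)$ with $x\sim N(0,I_p)$.

**Assumption 1.** In task $t$, the conditional law of $y$ given $x$ depends only on $P_{W_t}x$. Here $W_t$ is a subspace of the column space of $A_t$, with $\dim W_t\le s$. The matrix $A_t$ satisfies (1) with $h<1$.

We call this conditional law the *head*. We treat $s$ as a constant, while $r$ may grow with $p$. The case $s=1$ has the structure $\beta_t=A_t\theta_t$ of Tian et al. (2025). For bounded $r$, taking $s=r$ lets the head be, for example, a neural network on all the features.

With $\rho=1-h^2$, condition (1) implies

$$
\|\bar A^\top a\|^2\ge\rho\|a\|^2\qquad\text{for all }a\in W_t. \tag{2}
$$

Fix $k\ge3$. Let $\mathrm{he}_j$ be the orthonormal Hermite polynomials. Let $H(x)$ be the symmetric tensor with $\langle H(x),v^{\otimes k}\rangle=\mathrm{he}_k(v^\top x)$ for all unit vectors $v$. For a known function $\varphi$ with $|\varphi|\le1$, put

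$$
\Lambda_t=\mathbb E_t[\varphi(y)H(x)].
$$

Under Assumption 1 we have $\Lambda_t\in W_t^{\otimes k}$, because $\mathbb E[H(x)\mid P_Wx]=P_W^{\otimes k}H(x)$.

**Assumption 2.** For a constant $c_0>0$, we have $(\Lambda_t)_{(1)}(\Lambda_t)_{(1)}^\top\succeq c_0P_{W_t}$.

This says that every relevant direction is visible at order $k$. Nothing else is assumed about the heads. We measure the error of a subspace $V$ of dimension at most $s$ by

$$
\operatorname{err}_t(V)=\|P_V^\perp P_{W_t}\|^2 .
$$

For two lines, $\operatorname{err}_t(V)=\frac12\|P_V-P_{W_t}\|_F^2$.

### 2.2 Algorithm and Upper Bounds

Define the mode-$l$ Gram matrix

$$
G_{t,l}(M)=(\Lambda_t\times M)_{(l)}(\Lambda_t\times M)_{(l)}^\top .
$$

Its estimate $\widehat G_{t,l}(M)$ is the symmetric part of $(\widehat\Lambda_t\times M)_{(l)}(\widehat\Lambda_t'\times M)_{(l)}^\top$. Here $\widehat\Lambda_t$ and $\widehat\Lambda'_t$ are the averages of $\varphi(y)H(x)$ over two previously unused batches of task $t$.

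Let $J=\lceil\log_2p\rceil$ and $d_i=\lceil p/2^i\rceil$ for $0\le i\le J$. Each batch has size $N=\lfloor n/(8(J+1)^k)\rfloor$, which leaves enough batches for the whole algorithm.

> **Algorithm 1: Nested peeling**
>
> **Input:** the data, $k$, $s$, and $\varphi$. Initialize $R_t=I$ and $V_t=\{0\}$ for all $t$.
>
> **Step 1 (Peeling).** Call $\mathrm{Peel}()$, with an empty list.
>
> **Step 2 (Direct pass).** For $i=0,\dots,J$, compute $U=\operatorname{top}_{d_i}\big(\sum_t\widehat G_{t,1}(I,\dots,I)\big)$. For each $t$, set $V_t\leftarrow V_t+\operatorname{top}_s^U\big(\widehat G_{t,1}(P_U,\dots,P_U)\big)$.
>
> **Step 3 (Fine-tuning).** For each $t$, do twice: $V_t\leftarrow\operatorname{top}_s\big(\widehat G_{t,1}(I,I,P_{V_t},\dots,P_{V_t})\big)$.
>
> **Output:** $\widehat W_t=V_t$.
>
> **Subroutine $\mathrm{Peel}(U_1,\dots,U_j)$.** Put $U_l=\mathbb R^p$ for $l>j$. Let $M^t=(P_{U_1}R_t,P_{U_2},\dots,P_{U_k})$, always with the current $R_t$.
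>
> - If $j<k$: for $i=0,\dots,J$, compute $U=\operatorname{top}_{d_i}\big(\sum_t\widehat G_{t,j+1}(M^t)\big)$ and call $\mathrm{Peel}(U_1,\dots,U_j,U)$.
> - If $j=k$: for each $t$, compute $V=\operatorname{top}_s^{U_1}\big(\widehat G_{t,1}(M^t)\big)$. Set $R_t\leftarrow P_V^\perp R_t$ and $V_t\leftarrow V_t+V$.

For fixed $k$, the running time is polynomial in $n$, $p$, and $T$.

Steps 1 and 2 give each task a warm start. This is a subspace of polylogarithmic dimension that captures a fraction of order $\rho$ of every direction in $W_t$. Step 3 turns the warm start into an accurate estimate.

The natural approach is Step 2 alone, which searches inside a leading eigenspace of the pooled Gram matrix. However, the deviations from $\bar A$ can carry almost all the signal, and they can create about $r/\rho$ eigenvalues as large as those due to $\bar A$. Searching a space of this size is too costly.

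Step 1 removes these competing eigenvalues. Each task deletes the directions that it can already detect, which allows the pooled eigenspace to be halved. A direction may be detectable only in combination with others, so the halving is nested over all $k$ modes.

**Theorem 1 (Upper bound).** Suppose that all tasks satisfy Assumptions 1 and 2. There is a factor $L$ such that, if $\delta\in(0,1]$ and $n\ge Ln_*/\delta$, then with probability at least $1-(npT)^{-10}$,

$$
\operatorname{err}_t(\widehat W_t)\le Lp/n \tag{3}
$$

for all but $\delta T$ tasks. In particular, if $n\ge Ln_*$, then $T^{-1}\sum_t\operatorname{err}_t(\widehat W_t)\le2Ln_*/n$ with the same probability.

Each term of $n_*$ has an interpretation:

- $rp^{k/2}/(\rho\sqrt T)$ is the cost of finding the shared directions.
- $r^{k/2}/\rho^k$ is the cost of locating a task among them.
- $p/\rho^{k-2}$ is the cost of fine-tuning.

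For fixed $h<1$, we have $n_*\asymp p$ as soon as $r\lesssim p^{2/k}$ and $T\gtrsim r^2p^{k-2}$.

Some exceptional tasks are unavoidable. If $h\ge1/\sqrt2$, any two lines satisfy (1) with their bisector as center. So $T-1$ tasks may share one direction while the last task is unrelated to them.

**Theorem 2 (Outlier tasks and safe-net guarantee).** Suppose that Assumptions 1 and 2 hold only for tasks in an unknown set $S$. The other tasks have Gaussian covariates and arbitrary conditional laws of $y$ given $x$. There is a factor $L$ such that each of the following holds with probability at least $1-(npT)^{-10}$.

(i) If $n\ge Lp^{k/2}$, then (3) holds for every $t\in S$.

(ii) If $\delta\in(0,1]$ and

$$
n\ge L\Big(\frac{rp^{k/2}}{\delta\rho\sqrt T}+\frac{(r/\delta)^{k/2}}{\rho^{3k/2}}+\frac p{\rho^{k-2}}\Big),
$$

then (3) holds for all but $\delta T$ tasks in $S$.

For fixed $h<1$ and fixed $\delta$, the requirement is again of order $Ln_*$. Taking $\delta$ much smaller than $|S|/T$ covers any fixed fraction of outlier tasks below one.

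### 2.3 Lower Bound

An estimator has *degree at most $D$* if, for each value of the responses, its entries are polynomials of total degree at most $D$ in the covariates of all tasks. Its dependence on the responses is unrestricted. Failure at polylogarithmic degree is standard evidence of computational hardness (Schramm and Wein, 2022).

**Theorem 3 (Low-degree lower bound).** Let $k\ge3$, $1\le r\le p/2$, $T\ge1$, and $0<h<1$. There is a prior on instances satisfying Assumptions 1 and 2, with $s=1$ and $c_0=c_0(k)$, that has the following property. For every $n$, every task $t$, and every matrix-valued estimator $F$ of degree at most $D$, where $D\ge1$,

$$
\mathbb E\|F-P_{W_t}\|_F^2\ \ge\ h^4\Big\{1-(2D)^C\Big(\frac n{n_*}\Big)^{1/k}\Big\}.
$$

Here $C$ is an absolute constant.

Suppose that $h$ is bounded away from zero. A polylogarithmic factor above $n_*$, Algorithm 1 has vanishing average error. A polylogarithmic factor below $n_*$, estimators of a given polylogarithmic degree have constant error. If $n\le p^{-\varepsilon}n_*$, this failure extends to degree $p^{c\varepsilon/k}$.

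Comparing each term of $n_*$ with $p^{k/2}$ gives

$$
n_*\ll p^{k/2}\quad\Longleftrightarrow\quad 1-h^2\gg\max\{\sqrt{r/p},\ r/\sqrt T\}.
$$

For $r=1$ and $T\ge p$, the critical cosine between a task and the center is $p^{-1/4}$.

The last result removes the computational restriction.

**Proposition 4 (Statistical benchmark).**

(i) Under Assumptions 1 and 2, an exponential-time estimator that uses only task $t$ achieves $\operatorname{err}_t\lesssim p\log(en)/n$ with probability at least $1-e^{-p}$.

(ii) Let $s=1$, $c_0=c_0(k)$, $r\le p/2$, and let $p$ exceed a constant. For every $T$, every estimator has worst-case expected error $\gtrsim h^2\wedge(p/n)$ on task $t$.

Thus (3) is statistically optimal up to logarithms when $h^2\ge p/n$. The other tasks make this rate computable from a smaller sample.

## 3 Discussions

Similarity between representations has two thresholds. It reduces statistical error only when the representations nearly coincide. It reduces the sample size needed by efficient algorithms until they are nearly orthogonal.

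In the second regime fine-tuning is essential. In the instances of Theorem 3, the regression function has no Hermite component below order $k$. The frozen features $\bar A^\top x$ therefore explain at most a fraction $\rho^k$ of its variance.

Our results have several limits. Theorem 3 concerns low-degree polynomials and is not a lower bound for all polynomial-time algorithms. Its first term uses heads that vary between tasks, so a common known head may allow a better dependence on $T$. The covariates are Gaussian, including those of outlier tasks. We do not know whether the extra factor $\rho^{-k/2}$ in Theorem 2 is necessary. It is also open whether gradient methods with a penalty on differences between representations can attain $n_*$.

## Appendix A. General Lemmas

### A.1 Lemmas

We use two standard facts. Write $[X]_q=(\mathbb E\|X\|^q)^{1/q}$.

First, Hermite orthogonality and Gaussian hypercontractivity give, for every tensor $Q$ and $q\ge2$,

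$$
\mathbb E\langle H(x),Q\rangle^2\le\|Q\|_F^2,\qquad [\langle H(x),Q\rangle]_q\le q^{k/2}\|Q\|_F. \tag{4}
$$

In particular, $\|\Lambda_t\|_F\le1$ for every task, including outliers.

Second, let $X_i$ be independent centered $d\times d'$ matrices. Put $\sigma^2=\|\sum_i\mathbb EX_iX_i^\top\|\vee\|\sum_i\mathbb EX_i^\top X_i\|$. For $q\ge2\log(d+d'+1)$,

$$
\Big[\sum_iX_i\Big]_q\le C\sqrt q\,\sigma+Cq\,\Big[\max_i\|X_i\|\Big]_q. \tag{5}
$$

This is Theorem A.1 of Chen et al. (2012), after symmetrization and self-adjoint dilation.

**Lemma 5.** Let $N\ge p$ and $\mathcal T\subseteq[T]$. For $t\in\mathcal T$, let $M^t=(M_1^t,\dots,M_k^t)$ be deterministic, with $\|M^t_j\|\le1$ and $\operatorname{rank}M_j^t\le m_j$. Suppose that the ranges of the matrices $M_l^t$ lie in one subspace of dimension $m_l$. Put $\Gamma=\sum_{t\in\mathcal T}G_{t,l}(M^t)$, and define $\widehat\Gamma$ likewise. With probability at least $1-(npT)^{-20}$,

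$$
\pm(\widehat\Gamma-\Gamma)\preceq\frac{\Gamma}{3J}+\eta I,\qquad \eta=\frac Ln\Big(\sqrt{|\mathcal T|\,m_1\cdots m_k}+m_l\Big). \tag{6}
$$

This lemma does not require Assumption 1 or 2.

**Lemma 6.** If (6) holds and $U=\operatorname{top}_d(\widehat\Gamma)$, then

$$
\|P_U^\perp\Gamma P_U^\perp\|\le(1+1/J)\lambda_{d+1}(\Gamma)+3\eta .
$$

The same is true when the eigenvectors are taken within a subspace that supports both matrices.

**Lemma 7.** Let $X$ be a bounded function of a latent variable. Suppose that, given the latent variable, $x_1,\dots,x_m\in\mathbb R^p$ are independent and have densities in $[1/2,3/2]$ with respect to $N(0,I_p)$. Write $x=(x_1,\dots,x_m)$, and define the formal power series

$$
K(z)=\frac{\mathbb E[Xe^{\langle z,x\rangle}]}{\mathbb E[e^{\langle z,x\rangle}]}=\sum_\alpha K_\alpha z^\alpha .
$$

Every polynomial $f$ of degree at most $D$ satisfies

$$
\mathbb E(f(x)-X)^2\ge\mathbb EX^2-\sum_{|\alpha|\le D}(4D)^{|\alpha|}\,\alpha!\,K_\alpha^2 .
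$$

### A.2 Proofs of Lemmas

#### A.2.1 Proof of Lemma 5

Take $q=C\log(npT)$ with $C$ large. In suitable orthonormal bases, $B_t=(\Lambda_t\times M^t)_{(l)}$ is a $d\times d'$ matrix with $d=m_l$ and $dd'=m_1\cdots m_k$. Write its two estimates as $B_t+E_t$ and $B_t+E_t'$.

Each error is an average of $N$ independent centered matrices $Z$. By (4), they satisfy $\mathbb E\langle Z,Q\rangle^2\le\|Q\|_F^2$ and $[\langle Z,Q\rangle]_q\le2q^{k/2}\|Q\|_F$. Applying these bounds to rank-one $Q$ shows that, for every fixed matrix $F$,

$$
\mathbb E[ZFF^\top Z^\top]\preceq\|F\|_F^2I,\qquad \mathbb E[F^\top Z^\top ZF]\preceq dF^\top F,\qquad \big[\|ZF\|_F\big]_q\le L\sqrt d\,\|F\|_F .
$$

The $L^q$ norm of a maximum of at most $nT$ variables is at most $e$ times the largest of their $L^q$ norms. Since $d\le N$, inequality (5) gives, for fixed matrices $F_t$,

$$
\Big[\sum_tE_tF_t\Big]_q\le\frac L{\sqrt N}\Big(\sum_t\|F_t\|_F^2+d\,\Big\|\sum_tF_t^\top F_t\Big\|\Big)^{1/2}. \tag{7}
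$$

*Linear terms.* Take $F_t=B_t^\top(\Gamma^\dagger)^{1/2}$, where $\Gamma^\dagger$ is the pseudoinverse. Then $\sum_tF_t^\top F_t$ is a projection of rank at most $d$, and $B_t^\top=F_t\Gamma^{1/2}$. By (7) and Markov's inequality, with probability at least $1-e^{-q}$, every unit vector $v$ satisfies

$$
\Big|v^\top\sum_tE_tB_t^\top v\Big|\le L\sqrt{d/N}\,\|\Gamma^{1/2}v\|\le\frac{v^\top\Gamma v}{6J}+\frac{Ld}N .
$$

The same bound holds with $E_t'$.

*Quadratic term.* The matrices $X_t=E_tE_t'^\top$ are independent and centered. Conditioning on $E_t'$ gives

$$
\mathbb EX_tX_t^\top\preceq N^{-1}\,\mathbb E\|E_t'\|_F^2\,I\preceq(dd'/N^2)I,
$$

and the same holds for $X_t^\top X_t$.

Apply (7) to one task with $F=I_{d'}$. This gives $[E_t']_q\le L\sqrt{(d+d')/N}$. Apply it again, conditionally, with $F=E_t'^\top$. Since $\|E'_t\|_F^2\le d\|E'_t\|^2$, we obtain $[X_t]_q\le L(\sqrt{dd'}+d)/N$. Now (5) yields

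$$
\Big[\sum_tX_t\Big]_q\le \frac LN\Big(\sqrt{|\mathcal T|dd'}+d\Big).
$$

Markov's inequality and $N\ge n/L$ complete the proof. ∎

#### A.2.2 Proof of Lemma 6

Let $\gamma=1/(3J)$. For a unit vector $v\perp U$,

$$
(1-\gamma)v^\top\Gamma v\le\lambda_{d+1}(\widehat\Gamma)+\eta\le(1+\gamma)\lambda_{d+1}(\Gamma)+2\eta .
$$

Divide by $1-\gamma$ and use $\gamma\le1/3$. ∎

#### A.2.3 Proof of Lemma 7

Put $c=1/(4D)$. First consider one vector with conditional law $\nu$, and let $\mathbb E_0$ denote standard Gaussian expectation. Write $f=\sum_{l\le D}f_l$ for the decomposition by Hermite degree. Differentiating Hermite polynomials gives

$$
\sum_{|\alpha|=j}\frac{\mathbb E_0(\partial^\alpha f)^2}{\alpha!}=\sum_l\binom lj\,\mathbb E_0f_l^2 .
$$

The two bounds on the density then imply

$$
\sum_{\alpha\ne0}\frac{c^{|\alpha|}}{\alpha!}(\mathbb E_\nu\partial^\alpha f)^2
\le\frac32\sum_l\{(1+c)^l-1\}\,\mathbb E_0f_l^2
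\le\frac12\operatorname{Var}_0f\le\operatorname{Var}_\nu f .
$$

Adding $(\mathbb E_\nu f)^2$ to both sides yields

$$
\mathbb E_\nu f^2\ge\sum_\alpha\frac{c^{|\alpha|}}{\alpha!}(\mathbb E_\nu\partial^\alpha f)^2. \tag{8}
$$

This is an ordering of two positive semidefinite forms on polynomials of degree at most $D$. Tensor products preserve such orderings. Hence (8) holds for the conditional joint law of $x_1,\dots,x_m$. By Jensen's inequality, it also holds for their unconditional law.

Next, we have $\mathbb E[Xf]=\sum_\alpha K_\alpha\mathbb E[\partial^\alpha f]$. For $f=e^{\langle z,x\rangle}$ this is the definition of $K$, and comparing coefficients of $z$ proves it for polynomials. Cauchy–Schwarz and (8) give

$$
(\mathbb E[Xf])^2\le\mathbb Ef^2\sum_{|\alpha|\le D}c^{-|\alpha|}\,\alpha!\,K_\alpha^2 .
$$

Expanding $\mathbb E(f-X)^2$ proves the claim. ∎

## Appendix B. Proofs of Upper Bounds

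Each sample size condition in Theorems 1 and 2 implies $N\ge p$. Every Gram matrix uses new batches, so Lemma 5 applies conditionally on the past. The algorithm computes at most $nT$ eigenspaces. Thus (6) holds for all of them with probability at least $1-(npT)^{-10}$. We work on this event, and the remaining arguments are deterministic.

### B.1 Fine-tuning

**Lemma 8.** Let task $t$ satisfy Assumptions 1 and 2. Suppose that, before Step 3, $\|P_{V_t}a\|^2\ge\mu$ for all unit vectors $a\in W_t$. If $n\ge Lp/\mu^{k-2}$ for a sufficiently large $L$, then (3) holds.

*Proof.* The matrix $G=G_{t,1}(I,I,P_{V_t},\dots,P_{V_t})$ has rank at most $s$. We have $\Lambda_t\in W_t^{\otimes k}$ and $P_{W_t}P_{V_t}P_{W_t}\succeq\mu P_{W_t}$. Assumption 2 therefore gives $G\succeq c_0\mu^{k-2}P_{W_t}$.

Since $\dim V_t\le2s(J+1)^k$, inequality (6) holds with $\eta\le Lp/n$. By Lemma 6, the first update has error at most $3\eta/(c_0\mu^{k-2})\le1/2$. The same argument, now with $\mu=1/2$, applies to the second update and gives (3). ∎

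### B.2 Proof of Theorem 2

(i) In round $i=0$ of Step 2 we have $U=\mathbb R^p$. The task's Gram matrix has rank at most $s$ and dominates $c_0P_{W_t}$. Lemma 6 shows that the added subspace has error at most $Lp^{k/2}/n\le1/2$. Apply Lemma 8 with $\mu=1/2$.

(ii) Let $d$ be the smallest $d_i$ that is at least $\min\{p,16r/(c_0\delta\rho)\}$. Then $d\le32r/(c_0\delta\rho)$. Let $U$ be the corresponding subspace in Step 2, and put

$$
\Gamma=\sum_tG_{t,1}(I,\dots,I),\qquad b=\|P_U^\perp\Gamma P_U^\perp\|.
$$

If $d=p$, then $b=0$. Otherwise, $\operatorname{tr}\Gamma\le T$ and Lemma 6 give $b\le2T/d+L\sqrt T\,p^{k/2}/n$. In both cases the sample size condition implies $b\le c_0\delta\rho T/(4r)$. By Assumption 2,

$$
c_0\sum_{t\in S}\|\bar A^\top P_U^\perp P_{W_t}\|^2\le\operatorname{tr}(\bar A^\top P_U^\perp\Gamma P_U^\perp\bar A)\le rb .
$$

Hence all but $\delta T$ tasks in $S$ satisfy $\|\bar A^\top P_U^\perp P_{W_t}\|^2\le\rho/4$.

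Fix such a task. By (2), every unit vector $a\in W_t$ has $\|P_Ua\|\ge\|\bar A^\top P_Ua\|\ge\sqrt\rho/2$. Consequently,

$$
G_{t,1}(P_U,\dots,P_U)\succeq c_0(\rho/4)^{k-1}P_UP_{W_t}P_U .
$$

Let $V\subseteq U$ be the subspace added to $V_t$. Lemma 6 gives

$$
\|P_V^\perp P_Ua\|^2\le\frac{Ld^{k/2}}{n\rho^{k-1}}\le\frac\rho8 .
$$

Thus $\|P_Va\|^2\ge\rho/8$, and Lemma 8 applies. ∎

### B.3 Proof of Theorem 1

If $n_*=p^{k/2}$, apply Theorem 2(i). Otherwise each of the three terms in $n_*$ is at most $p^{k/2}$, so

$$
\sqrt{r/p}\le\rho,\qquad r\le\rho\sqrt T. \tag{9}
$$

For a call $\mathrm{Peel}(U_1,\dots,U_j)$, define its energy and weight by

$$
\mathcal E(U_1,\dots,U_j)=\sum_t\|\Lambda_t\times M^t\|_F^2,\qquad \omega=\prod_{l\le j}\frac{\dim U_l}r .
$$

The energy changes as the matrices $R_t$ are updated. We say that the call is *large* if $\dim U_l\ge r$ for all $l\le j$. In that case $\omega\ge1$. The initial call is large and has $\omega=1$. Put

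$$
\theta_j=\frac{c_0\delta T}4\Big(\frac\rho{32J}\Big)^j .
$$

**Claim.** For $1\le j\le k$, every large call of depth $j$ ends with energy at most $\theta_j\omega$.

We prove the claim by downward induction on $j$.

**Part 1: Depth $k$.** Each matrix $G_{t,1}(M^t)$ has rank at most $s$. Its estimate satisfies (6) with

$$
\eta=\frac Ln\big(r^{k/2}\sqrt\omega+\dim U_1\big)\le\frac{2Lr^{k/2}\omega}n .
$$

Since $V\subseteq U_1$, the update replaces this Gram matrix $G$ by $P_V^\perp GP_V^\perp$. By Lemma 6, the new trace is at most $3s\eta$. The total energy is thus at most $LTr^{k/2}\omega/n$. This is at most $\theta_k\omega$, because $n\ge Lr^{k/2}/(\delta\rho^k)$ with $L$ sufficiently large.

**Part 2: The noise at depth $j<k$.** Fix a large call of depth $0\le j<k$, and suppose that the claim holds at depth $j+1$. Write

$$
\Theta=\theta_{j+1}\omega,\qquad\Gamma=\sum_tG_{t,j+1}(M^t).
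$$

Each estimate of $\Gamma$ satisfies (6) with $\eta=L\big(\sqrt{T\omega r^jp^{k-j}}+p\big)/n$. Therefore $\eta\le\Theta/r$ whenever

$$
n\ge\frac L\delta\Big\{\frac{rp^{k/2}}{\rho\sqrt T}\Big(\frac{\sqrt{r/p}}\rho\Big)^j+\frac{pr}{T\rho^{j+1}}\Big\}.
$$

By (9), the two terms in braces are at most $rp^{k/2}/(\rho\sqrt T)$ and $p/\rho^{k-2}$. The condition therefore holds.

**Part 3: Halving.** We have

$$
\operatorname{tr}\Gamma=\mathcal E(U_1,\dots,U_j),\qquad \operatorname{tr}(P_U\Gamma)=\mathcal E(U_1,\dots,U_j,U).
$$

During a subcall with last argument $U$, the matrix $P_U^\perp\Gamma P_U^\perp$ cannot increase in the semidefinite order. There are two cases.

- If $j\ge1$, each update multiplies $P_{U_1}R_t$ on the left by a projection. Since $\Gamma$ is a Gram matrix along a different mode, $\Gamma$ itself cannot increase.
- If $j=0$, each deleted subspace lies in $U$. Thus $P_U^\perp R_t$ is unchanged, and so is $P_U^\perp\Gamma P_U^\perp$.

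Let $\Gamma_i$ and $\Gamma_{i+1}$ be the values of $\Gamma$ before and after round $i$. Let $P_i$ project onto the subspace chosen in that round, and put $b_i=\|P_i^\perp\Gamma_iP_i^\perp\|$. Then $b_0=0$.

Let $i_*$ be the last index with $d_i\ge r$, so that $d_{i_*}\le2r$. For $i\le i_*$ the subcall is large. The monotonicity above and the induction hypothesis give

$$
\|P_i^\perp\Gamma_{i+1}P_i^\perp\|\le b_i,\qquad \operatorname{tr}(P_i\Gamma_{i+1})\le\Theta d_i/r. \tag{10}
$$

For $i<i_*$, write $\Gamma_{i+1}=BB^\top$ and apply Weyl's inequality to $B^\top B=B^\top P_i^\perp B+B^\top P_iB$. Since $d_i\le2d_{i+1}$, (10) yields

$$
\lambda_{d_{i+1}+1}(\Gamma_{i+1})\le b_i+2\Theta/r .
$$

Lemma 6 and Part 2 now give $b_{i+1}\le(1+1/J)(b_i+5\Theta/r)$. Hence $b_{i_*}\le14J\Theta/r$.

Now write $\Gamma_{i_*+1}=BB^\top$. We have $\|\bar A^\top B\|_F\le\|P_{i_*}B\|_F+\sqrt r\,\|P_{i_*}^\perp B\|$. Together with (10), this gives

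$$
\operatorname{tr}(\bar A^\top\Gamma_{i_*+1}\bar A)\le4\Theta+2rb_{i_*}\le32J\Theta. \tag{11}
$$

If $j\ge1$, mode $j+1$ is left untouched by $M^t$. The columns of $(\Lambda_t\times M^t)_{(j+1)}$ therefore lie in $W_t$. By (2) and (11),

$$
\operatorname{tr}\Gamma_{i_*+1}\le32J\Theta/\rho=\theta_j\omega .
$$

Later rounds cannot increase this trace. This proves the claim.

**Part 4: The warm start.** Inequality (11) also holds for $j=0$. Let $R_t$ have its value just after round $i_*$ of the initial call. By Assumption 2,

$$
c_0\sum_t\|\bar A^\top R_tP_{W_t}\|^2\le32J\theta_1=c_0\delta T\rho/4 .
$$

Thus all but $\delta T$ tasks satisfy $\|\bar A^\top R_tP_{W_t}\|\le\sqrt\rho/2$.

Fix such a task and a unit vector $a\in W_t$. By (2),

$$
\|a-R_ta\|\ge\|\bar A^\top(a-R_ta)\|\ge\sqrt\rho/2 .
$$

The contraction $R_t$ fixes every vector orthogonal to $V_t$. Hence $a-R_ta=(I-R_t)P_{V_t}a$, which implies $\|P_{V_t}a\|\ge\sqrt\rho/4$. The subspace $V_t$ only grows until Step 3, so Lemma 8 applies with $\mu=\rho/16$.

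For the average error, take $\delta=Ln_*/n$ and use $\operatorname{err}_t\le1$ and $p\le n_*$. ∎

## Appendix C. Proofs of Lower Bounds

### C.1 Proof of Theorem 3

Throughout this proof, $C$ denotes an absolute constant.

**Part 1: The priors.** Consider the weight $(1-v^2)_+e^{-v^2/2}$, and let $\pi_k$ be its orthogonal polynomial of degree $k$. Let $g(v)$ be a non-zero multiple of $(1-v^2)_+\pi_k(v)$ with $|g|\le1/2$. Then $g$ is Lipschitz. Its Hermite coefficients $g_j$ vanish for $j<k$, and $g_k\ne0$.

For a unit vector $w_t$ and a sign $\xi_t$, let

$$
\mathbb P_t(y\mid x)=\tfrac12\{1+y\,\xi_t\,g(w_t^\top x)\},\qquad y\in\{-1,1\}.
$$

With $\varphi(y)=y$ and $W_t=\operatorname{span}(w_t)$, Assumption 2 holds with $c_0=g_k^2$.

Call the first $\lfloor p/2\rfloor$ coordinates *shared* and the other $p'=\lceil p/2\rceil$ coordinates *private*. A *sign vector* on a set of $d$ coordinates has independent uniform entries $\pm d^{-1/2}$ there and is zero elsewhere. Put

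$$
w_t=\sqrt\rho\,a_t+h\,u_t,
$$

where the $u_t$ are independent sign vectors on the private coordinates. We use one of three priors, according to which of the three terms in $n_*$ is largest. All random choices are independent.

- **Prior I.** Draw sign vectors $b_1,\dots,b_r$ on the shared coordinates. Set $a_t=\pm b_{I_t}$, with a uniform sign and a uniform label $I_t\in[r]$. The signs $\xi_t$ are uniform.
- **Prior II.** Each $a_t$ is a sign vector on the first $r$ coordinates, and $\xi_t=1$.
- **Prior III.** Each $a_t$ equals $e_1$, and $\xi_t=1$.

In every case, the $a_t$ lie in an $r$-dimensional subspace of the shared coordinates, which defines $\bar A$. Take an orthonormal basis of this subspace that contains $a_t$, and replace $a_t$ by $w_t$. The resulting $A_t$ satisfies (1).

By symmetry it suffices to consider task 1. Put $\lambda=(3n/n_*)^{1/k}$. We may assume $\lambda\le1$, since the theorem is otherwise trivial. Our choice of prior gives

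$$
n\le\lambda^k\cdot
\begin{cases}
p^{k/2}\min\{1,r/(\rho\sqrt T)\}&\text{under I},\\
\nu^{-k},\quad \nu=\max\{\rho/\sqrt r,\ p^{-1/2}\}&\text{under II},\\
p\,\mu^{-(k-2)},\quad\mu=\max\{\rho,\ p^{-1/2}\}&\text{under III}.
\end{cases} \tag{12}
$$

**Part 2: Reduction to cumulants.** The responses are uniform and independent of the latent variables, so we condition on them. Given also the latent variables, the covariates $x_{ti}$ are independent, with Gaussian-relative densities $1+y_{ti}\xi_tg(w_t^\top x)$.

For private coordinates $a$ and $b$, apply Lemma 7 to $X=u_{1a}u_{1b}$. The Gaussian factor in the generating functions cancels, leaving

$$
K^{ab}(z)=\frac{\mathbb E[X\Psi(z)]}{\mathbb E[\Psi(z)]},\qquad
\Psi(z)=\prod_{t,i}\Big\{1+y_{ti}\xi_t\sum_{l\ge k}\frac{g_l}{\sqrt{l!}}(w_t^\top z_{ti})^l\Big\}.
$$

Put $S_j=\sum_{a,b}\sum_{|\alpha|=j}(K^{ab}_\alpha)^2$. The private block of $P_{W_1}$ is $h^2u_1u_1^\top$, and $\alpha!\le D^{|\alpha|}$ for $|\alpha|\le D$. Summing Lemma 7 over $a$ and $b$ therefore gives

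$$
\mathbb E\|F-P_{W_1}\|_F^2\ge h^4\Big\{1-\sum_{j=0}^D(2D)^{2j}S_j\Big\}. \tag{13}
$$

We have $S_0=1/p'\le2\lambda$, because $n_*\le p^{k/2}$. It suffices to prove

$$
S_j\le(2j)^{Cj}\lambda^j\qquad(j\ge1). \tag{14}
$$

Indeed, the terms with $j\ge1$ in (13) are then bounded by a geometric series with ratio $(2D)^C\lambda$. If this ratio is at most $1/2$, the theorem follows. Otherwise the theorem is trivial after enlarging $C$. We prove (14) in all cases but one, which is treated directly in Part 6.

**Part 3: Bounds common to all priors.** Fix $(a,b,\alpha)$ with $|\alpha|=j\ge1$ and $K_\alpha^{ab}\ne0$. We use the following counts.

- $v$ is the number of observations that occur in $\alpha$.
- $\tau$ is the number of tasks that occur, always counting task 1.
- $j_0$ and $j_1$ are the degrees in shared and private coordinates, so $j=j_0+j_1$.
- $q_0$ and $q_1$ are the numbers of distinct shared and private coordinates, counting $a$ and $b$.

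Let $w^\alpha$ be the monomial obtained from $z^\alpha$ by replacing each $z_{ti}$ with $w_t$. The quantity $|Xw^\alpha|$ is deterministic. We need four observations.

(a) Every observation that occurs has degree at least $k$. Hence $v\le j/k$.

(b) Flipping one private coordinate in all tasks preserves the prior. Each private coordinate therefore has even total degree in $Xw^\alpha$, so $q_1\le j_1/2+1$. Under I and II, the same argument gives $q_0\le j_0/2$.

(c) Setting to zero the variables absent from $\alpha$ does not change $K_\alpha^{ab}$. After this is done, no non-empty group of the remaining factors of $\Psi$ can be independent of $X$ and the other factors jointly. Such a group would cancel from the ratio and force $K_\alpha^{ab}=0$.

(d) We have $|K_\alpha^{ab}|\le(2j)^{Cj}|Xw^\alpha|$.

To prove (d), put $Z=\log\Psi$ and let $\kappa$ denote joint cumulants. Then $K^{ab}=\sum_{m\ge0}\kappa(X,Z,\dots,Z)/m!$, with $m$ copies of $Z$. In the logarithm of one factor of $\Psi$, the coefficient of $(w_t^\top z_{ti})^l$ is a function of $\xi_t$ bounded by $2^l$.

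By multilinearity, $K_\alpha^{ab}$ is thus a linear combination of cumulants

$$
\kappa(X,Y_1,\dots,Y_m),\qquad m\le j, \tag{15}
$$

with total absolute weight at most $(2j)^{Cj}$. Each $Y_l$ is a monomial in a single $w_t$, multiplied by a function of $\xi_t$ bounded by one. The monomials multiply to $w^\alpha$. By the moment–cumulant formula, a cumulant of $m+1$ bounded variables is at most $(m+1)^{2(m+1)}$ times the product of their bounds. This proves (d).

Finally, the number of triples $(a,b,\alpha)$ with given counts is at most

$$
(2j)^{Cj}\,T^{\tau-1}n^vp_0^{q_0}p^{q_1}, \tag{16}
$$

where $p_0$ equals $p$, $r$, and $1$ under I, II, and III respectively. There are at most $(2j)^{C}$ possible sets of counts. Below we bound the contribution of each set to $S_j$, omitting factors $(2j)^{Cj}$.

**Part 4: Prior I.** Averaging over $\xi_t$ removes every term of $\Psi$ that involves an odd number of observations from task $t$. Each task that occurs in $\alpha$ thus has degree at least $2k$. Hence $j\ge2k(\tau-1)$.

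For an occurring task $t\ne1$, the degree in shared coordinates is non-zero by (c). It is even because $a_t$ has a uniform sign. Hence $j_0\ge2(\tau-1)$.

We next improve (d) by a factor $r^{-(\tau-1)}$. Attach $Y_0=X$ to task 1, and condition on $I=(I_t)_t$. The law of total cumulance (Brillinger, 1969) states that

$$
\kappa(Y_0,\dots,Y_m)=\sum_{\mathcal P}\kappa\big(\kappa(Y_B\mid I):B\in\mathcal P\big),
$$

where $\mathcal P$ ranges over the partitions of $\{0,\dots,m\}$.

Given $I$, groups of tasks with different labels are independent. Hence $\kappa(Y_B\mid I)=c_B\mathbf 1_{E_B}$, where $E_B$ is the event that all tasks attached to $B$ have the same label. The number $c_B$ is deterministic and obeys the cumulant bound used in (d).

Consider the hypergraph on the $\tau$ tasks whose edges are the task sets of the blocks $B$. If it is disconnected, then $\kappa(\mathbf 1_{E_B}:B\in\mathcal P)=0$ by independence.

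If it is connected, expand this cumulant into products of probabilities of intersections of the events $E_B$. Each such probability equals $r^{-e}$, where $e$ is the number of edges in a spanning forest of the imposed equalities. Within each product, these forests together connect all $\tau$ tasks. Every product is therefore at most $r^{-(\tau-1)}$. Applying this to (15) gives

$$
|K_\alpha^{ab}|\le(2j)^{Cj}\,r^{-(\tau-1)}|Xw^\alpha| .
$$

Now $|Xw^\alpha|^2\le\rho^{j_0}(3/p)^{j+2}$ and $q_0+q_1\le j/2+1$. By (16), the contribution is at most

$$
\Big(\frac n{p^{k/2}}\Big)^{j/k}\Big(\frac{T\rho^2}{r^2}\Big)^{\tau-1}\le\lambda^j .
$$

The last inequality uses (12) and $j/k\ge2(\tau-1)$.

**Part 5: Prior II.** The tasks are independent, so $\tau=1$ by (c). By (a), (b), (d), and (12), the contribution is at most

$$
n^{j/k}\,r^{j_0/2}p^{j_1/2+1}\,(\rho/r)^{j_0}p^{-j_1-2}\le(n^{1/k}\nu)^j\le\lambda^j .
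$$

**Part 6: Prior III.** Again $\tau=1$. First suppose that $\mu\le\lambda$.

Form the bipartite graph on the $v$ observations and the $q_1$ private coordinates, with an edge for each private variable in $\alpha$. The shared coordinates are deterministic and the private ones are independent. By (c), every component must contain $a$ or $b$. The graph has at most $j_1$ edges, so $v+q_1\le j_1+2$. Together with (b), this gives

$$
q_1-j_1-2\le-\max\{v,\ j_1/2\}.
$$

Using (12) and $\max\{\rho,p^{-1/2}\}=\mu\le1$, the contribution is at most

$$
n^v\rho^{j_0}p^{q_1-j_1-2}
\le\lambda^{kv}\mu^{j_0-(k-2)v}p^{-(j_1-2v)_+/2}
\le\lambda^{kv}\mu^{j-kv}\le\lambda^j .
$$

The last step uses $j\ge kv$. This proves (14).

It remains to treat $\mu>\lambda$. Then (12) gives $n\le\lambda^2p$, and we show that all estimators fail. We no longer condition on the responses.

Let $u'$ be a draw from the posterior of $u_1$. The covariates and the other tasks are independent of $u_1$, and task 1 has $n$ binary responses. The mutual information between $u_1$ and $u'$ is therefore at most $n\log2$.

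For an independent sign vector $u''$, we have $\mathbb E\exp\{p'(u_1^\top u'')^2/4\}\le\sqrt2$. The variational formula for relative entropy gives

$$
\frac{p'}4\,\mathbb E(u_1^\top u')^2\le n\log2+\log\sqrt2 .
$$

The Bayes risk for $u_1u_1^\top$ in squared Frobenius norm is thus

$$
1-\mathbb E(u_1^\top u')^2\ge1-9n/p\ge1-9\lambda^2 .
$$

Multiplying by $h^4$ completes the proof. ∎

### C.2 Proof of Proposition 4

(i) We may assume $n\ge Cp\log(en)$. Consider the tensors of Frobenius norm at most one that lie in $W^{\otimes k}$ for some $W$ with $\dim W\le s$. This set has a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\lesssim p\log(en)$.

For each normalized difference $Q$ of two net points, estimate $\langle\Lambda_t,Q\rangle$ by the median of $Cp\log(en)$ block means. The summands have variance at most one by (4). Chebyshev's inequality, Hoeffding's inequality, and a union bound show that all errors are at most $\varepsilon=C\sqrt{p\log(en)/n}$, with probability at least $1-e^{-p}$.

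Choose $\widehat Q\in\mathcal N$ to minimize the largest discrepancy from these estimates. Let $Q_*$ be the net point nearest to $\Lambda_t$. Testing in the direction of $\widehat Q-Q_*$ gives $\|\widehat Q-Q_*\|_F\le2(\varepsilon+1/n)$. If $\widehat Q\in\widehat W^{\otimes k}$, Assumption 2 yields

$$
c_0\operatorname{err}_t(\widehat W)\le\|\widehat Q-\Lambda_t\|_F^2\lesssim\varepsilon^2 .
$$

(ii) Use the head $g$ from Section C.1 with $\xi_t=1$. Let $\bar A$ span the first $r$ coordinates, and give every other task the index $e_1$. For task $t$, take

$$
w=\sqrt{1-\varepsilon^2}\,e_1+\varepsilon u,\qquad \varepsilon=c\,\big(h\wedge\sqrt{p/n}\big),
$$

where $u$ ranges over a $1/2$-separated set of $e^{c'p}$ unit vectors in the private coordinates.

These instances satisfy (1), and their projections are separated by a constant multiple of $\varepsilon$. Since $g$ is Lipschitz and $|g|\le1/2$, the pairwise Kullback–Leibler divergences are at most $C_kn\varepsilon^2$. For small $c$, Fano's inequality proves the claim. ∎
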